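\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sd}{sd}
\newtheorem{assumption}{Assumption}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}

\title{A Standard Deviation Perspective on\\ the Bootstrap Consistency of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient noise of stochastic gradient descent (SGD) carries information about the population from which the training set was drawn. Lan, Liu, and Sch\"afer proved that the rescaled mini-batch gradient covariance, accumulated along the SGD trajectory, is an almost surely consistent estimate of its population counterpart. Their proof rests on Jennrich's uniform law of large numbers. In this work, we give a shorter and self-contained proof by working with standard deviations. Under the Hessian bound that the theorem already assumes, the standard deviation of the gradient in any direction is Lipschitz in the parameters, with the same constant for every data distribution. Uniformity over the parameters is then a deterministic matter, and the only probabilistic input is the strong law for real random variables. The proof applies to every batch size and sampling order and needs no bound on the gradients.
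\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

A mini-batch is drawn from the training set much as the training set is drawn from the population. \citet{lan2025} develop this analogy into an explanation of why SGD generalizes. Their main result, Theorem~1 of their paper, states that the accumulated gradient covariance of SGD consistently estimates the accumulated population gradient covariance.

At a fixed parameter, this is the consistency of the sample covariance. The difficulty is that the iterates depend on the same data as the covariance estimate. \citet{lan2025} handle this by recentering the gradients, splitting the empirical covariance into two terms, and arguing that each term converges uniformly over a compact set. The uniformity is imported from \citet[Theorem~2]{jennrich1969}. That theorem requires an integrable dominating function, which they obtain from a gradient bound assumed in an earlier lemma.

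\subsection{Our Contributions}

The hypotheses of the theorem include a bound on the Hessian, which the original proof does not use. We observe that this bound removes the difficulty directly.
\begin{itemize}
\item We prove the theorem from the triangle inequality, a finite net, and the scalar strong law. The decomposition of the covariance, the dominating function, and Jennrich's theorem are no longer needed. The whole proof consists of Appendices~\ref{app:lemma} and~\ref{app:theorem}.
\item We show that no generality is lost. The proof dispenses with the gradient bound. If that bound is retained, a change to one step dispenses with the Hessian bound instead.
\item We make explicit that the number of iterations is held fixed in the limit, as it is in the original proof. An example shows that the statement would be false if this number grew in proportion to the sample size.
\end{itemize}

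\subsection{Paper Outline}

Section~\ref{sec:prelim} recalls the bootstrap estimate and computes its error in an example. Section~\ref{sec:theory} states the results. Section~\ref{sec:related} credits the earlier work behind the argument, and Section~\ref{sec:conclusion} summarizes. The proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bootstrap Estimation}

The bootstrap \citep{efron1979} estimates a feature of the population by the same feature of the empirical distribution. Here the feature is the covariance of the gradient at one sample. Averaging $B$ independent draws from the training set divides this covariance by $B$. Thus $B$ times the mini-batch gradient covariance is exactly the bootstrap estimate.

\subsection{An Idealized Example}\label{sec:example}

Let the targets $y_1,\dots,y_N$ be independent uniform signs with average $\bar y_N$, and let the loss be $\frac12(\theta-y)^2$. Run $T$ steps of SGD from $0$ with batch size $1$ and any learning rate $\eta\in(0,1)$. Each step replaces $\theta$ by $(1-\eta)\theta+\eta y_j$ for some $j$, so the iterates stay in $[-1,1]$. The Hessian equals $1$, and the gradient is bounded on this interval.

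At every $\theta$, the gradient $\theta-y$ has population variance $1$ and empirical variance $1-\bar y_N^2$. The accumulated difference is therefore $T\bar y_N^2$. For fixed $T$, it tends to $0$ almost surely. For $T=MN$, which corresponds to $M$ epochs, the central limit theorem shows that it converges in distribution to $M\chi_1^2$ and so does not tend to $0$.

Accordingly, the theorem of \citet{lan2025} cannot be read with both the batch size and the number of epochs fixed. It is a statement about fixed $T$, which is how the last step of their proof treats it. The $T$ steps may be the beginning of a longer run, or they may form $M$ full epochs with batch size $MN/T$. Our proof covers both cases.

\section{Theoretical Results}\label{sec:theory}

We first state a deterministic Lipschitz bound for the standard deviation of the gradient. Because it holds with one constant for the population and for every training set, convergence at finitely many parameters controls the error at all parameters, including those that SGD selects.

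\subsection{Notations}

We follow the notation of \citet{lan2025}. Let $z_1,z_2,\dots$ be i.i.d.\ with distribution $D$. The training set $S$ consists of the first $N$ samples, and $D_N$ is its empirical distribution. The parameter $\theta$ ranges over $\R^p$ or a convex subset of it. The loss at a sample is $L(z;\theta)$, and its averages under $D_N$ and $D$ are $L(S;\theta)$ and $L(D;\theta)$. As in their paper, $\nabla L(D;\theta)=\E_{z\sim D}[\nabla L(z;\theta)]$. The iterate after $t$ steps from the fixed initialization $A_0$ is $A_t(S)$, and $J(v)=vv^\top$.

For a distribution $P$ of samples, let $\Sigma^P(\theta)$ be the covariance matrix of $\nabla L(z;\theta)$ when $z\sim P$. The population covariance and the mini-batch covariance $\Sigma_B^S$ of \citet{lan2025} are given by
\begin{align}
\Sigma^D(\theta)&=\E_{z'\sim D}\bigl[J\bigl(\nabla L(z';\theta)-\nabla L(D;\theta)\bigr)\bigr],\\
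B\Sigma_B^S(\theta)&=\frac1N\sum_{i=1}^N J\bigl(\nabla L(z_i;\theta)-\nabla L(S;\theta)\bigr)=\Sigma^{D_N}(\theta).\label{eq:batch}
\end{align}

\subsection{Lipschitz Continuity of the Gradient Standard Deviation}

We use two assumptions.

\begin{assumption}\label{as:hessian}
There is a constant $C$ such that $\|\nabla^2L(S;\theta)\|_{\op}\le C$ for all training sets $S$ and all $\theta$.
\end{assumption}

This is the second condition in Lemma~2 of \citet{lan2025}, and hence a hypothesis of their theorem. Taking $S$ to consist of copies of one sample gives the same bound for individual samples, which is the form they use in proving that lemma. By the mean value inequality,
\begin{equation}\label{eq:lip}
\|\nabla L(z;\theta)-\nabla L(z;\theta')\|_2\le C\|\theta-\theta'\|_2 .
\end{equation}

\begin{assumption}\label{as:compact}
The iterates lie in a compact set $\Theta$, and $\E_{z\sim D}\|\nabla L(z;A_0)\|_2^2<\infty$.
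\end{assumption}

Compactness is also among their hypotheses. The moment condition says only that $\Sigma^D(A_0)$, the first term of the accumulated covariance, exists. By~\eqref{eq:lip}, $\Sigma^D(\theta)$ then exists for every $\theta$.

\begin{restatable}{lemma}{lemmaone}\label{lem:sd}
Fix $u\in\R^p$ with $\|u\|_2\le1$. For a distribution $P$ under which the gradients have finite second moments, put $\sigma_P(\theta)=\bigl(u^\top\Sigma^P(\theta)u\bigr)^{1/2}$. Then
\[
|\sigma_P(\theta)-\sigma_P(\theta')|\le\Bigl(\E_{z\sim P}\|\nabla L(z;\theta)-\nabla L(z;\theta')\|_2^2\Bigr)^{1/2}.
\]
In particular, under Assumption~\ref{as:hessian}, every such $\sigma_P$ is $C$-Lipschitz.
\end{restatable}

Appendix~\ref{app:lemma} proves Lemma~\ref{lem:sd}. Taking the square root is what makes the constant independent of the data: a Lipschitz constant for the variance itself would involve the spread of the gradients under $P$.

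\subsection{Consistency of the Bootstrap Estimate}

\begin{restatable}{theorem}{theoremone}\label{thm:main}
Under Assumptions~\ref{as:hessian} and~\ref{as:compact}, as $N\to\infty$,
\[
\Delta_N:=\sup_{\theta\in\Theta}\bigl\|\Sigma^D(\theta)-B\Sigma_B^S(\theta)\bigr\|_{\op}\overset{a.s.}{\to}0 .
\]
Consequently, for every fixed $T$,
\[
\sum_{t=1}^T\E_{z'\sim D}\Bigl[J\bigl(\nabla L(z';A_{t-1}(S))-\nabla L(D;A_{t-1}(S))\bigr)\Bigr]
-\sum_{t=1}^TB\Sigma_B^S\bigl(A_{t-1}(S)\bigr)\overset{a.s.}{\to}0 .
\]
The batch size, learning rates, and sampling order are arbitrary and may depend on $N$ and on the data.
\end{restatable}

The second display is the conclusion of Theorem~1 of \citet{lan2025}. We prove it in Appendix~\ref{app:theorem}, without using their conditions on the epochs and on the size of the learning rates.

The first display also gives a statement for growing $T$. If the $t$-th terms of both sums receive a weight $a_t\ge0$, the difference has norm at most $\Delta_N\sum_ta_t$. It therefore vanishes almost surely whenever the total weight stays bounded. This includes the time average $a_t=1/T$. It also includes the weights $a_t=M\eta_t^2$ in the algorithmic variability bound of \citet{lan2025}, where $\eta_t$ are the learning rates, provided that $M\sum_t\eta_t^2$ stays bounded.

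\subsection{Losses Without a Hessian Bound}

The original argument uses continuity and domination of the gradients, and so applies to some losses outside Assumption~\ref{as:hessian}. The following supplement, which is not needed for Theorem~\ref{thm:main}, shows that our argument covers these losses too.

\begin{restatable}{proposition}{propositionone}\label{prop:cont}
Theorem~\ref{thm:main} remains true if Assumption~\ref{as:hessian} is replaced by the following: $\nabla L(z;\cdot)$ is continuous on $\Theta$ for each $z$, and $\|\nabla L(z;\theta)\|_2\le h(z)$ on $\Theta$ for some $h$ with $\E_D[h^2]<\infty$.
\end{restatable}

Bounded gradients correspond to constant $h$. Appendix~\ref{app:prop} gives the required change to the proof.

\section{Related Work}\label{sec:related}

\paragraph{Uniform convergence perspective.}
The theorem, and the plan of deducing it from uniform convergence on $\Theta$, are due to \citet{lan2025}. Theirs is the only earlier proof we know of. It relies on the theorem of \citet{jennrich1969} that i.i.d.\ averages of $f(z,\theta)$ converge almost surely and uniformly on a compact set when $f$ is measurable in $z$, continuous in $\theta$, and dominated by an integrable function. The usual proof of that theorem forms local upper and lower envelopes, narrows them by dominated convergence, extracts a finite subcover, and applies the strong law to the envelopes. Our proof of Theorem~\ref{thm:main} keeps only the finite cover and the strong law.

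The passage from pointwise to uniform convergence for functions with a common Lipschitz constant is the classical step in the Arzel\`a--Ascoli theorem. Statistical versions appear in \citet{newey1991}, \citet{andrews1992}, and \citet[Example~19.7]{vaart1998}. We need only the deterministic case, which is the single inequality~\eqref{eq:net} below.

\paragraph{Standard deviation perspective.}
Lemma~\ref{lem:sd} is an instance of the triangle inequality, and similar observations have been made before. \citet[Section~3]{maurer2009} use the Lipschitz property of the sample standard deviation to pass to a finite cover in their empirical Bernstein bounds. \citet{bhattacharya2021} note that Lipschitz sample gradients yield a Lipschitz matrix factor of the gradient covariance. We claim no novelty for these ingredients. Our contribution is to show that they suffice for the theorem under its own hypotheses.

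\section{Conclusion}\label{sec:conclusion}

The bootstrap consistency of the accumulated gradient covariance follows from two elementary facts. Sample variances converge at each fixed parameter, and a Hessian bound makes all gradient standard deviations Lipschitz with one constant. No property of the trajectory is used beyond its confinement to a compact set, so the same proof applies along the iterates of any optimizer that stays in such a set.

\begin{thebibliography}{9}

\bibitem[Andrews(1992)]{andrews1992}
D.~W.~K. Andrews.
\newblock Generic uniform convergence.
\newblock \emph{Econometric Theory}, 8(2):241--257, 1992.

\bibitem[Bhattacharya and Jiang(2021)]{bhattacharya2021}
R.~Bhattacharya and T.~Jiang.
\newblock Non-asymptotic analysis of online multiplicative stochastic gradient descent.
\newblock arXiv:2112.07110, 2021.

\bibitem[Efron(1979)]{efron1979}
B.~Efron.
\newblock Bootstrap methods: Another look at the jackknife.
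\newblock \emph{The Annals of Statistics}, 7(1):1--26, 1979.

\bibitem[Jennrich(1969)]{jennrich1969}
R.~I. Jennrich.
\newblock Asymptotic properties of non-linear least squares estimators.
\newblock \emph{The Annals of Mathematical Statistics}, 40(2):633--643, 1969.

\bibitem[Lan et~al.(2025)]{lan2025}
H.~Lan, Y.~Liu, and F.~Sch\"afer.
\newblock A bootstrap perspective on stochastic gradient descent.
\newblock arXiv:2512.07676, 2025.

\bibitem[Maurer and Pontil(2009)]{maurer2009}
A.~Maurer and M.~Pontil.
\newblock Empirical Bernstein bounds and sample variance penalization.
\newblock In \emph{Conference on Learning Theory}, 2009. arXiv:0907.3740.

\bibitem[Newey(1991)]{newey1991}
W.~K. Newey.
\newblock Uniform convergence in probability and stochastic equicontinuity.
\newblock \emph{Econometrica}, 59(4):1161--1167, 1991.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart.
\newblock \emph{Asymptotic Statistics}.
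\newblock Cambridge University Press, 1998.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma 1}\label{app:lemma}

\lemmaone*
\begin{proof}
For $z\sim P$, the variables $X=u^\top\nabla L(z;\theta)$ and $Y=u^\top\nabla L(z;\theta')$ have standard deviations $\sigma_P(\theta)$ and $\sigma_P(\theta')$. The triangle inequality in $L^2(P)$, applied to $X-\E X$ and $Y-\E Y$, gives
\[
|\sd(X)-\sd(Y)|\le\sd(X-Y)\le\bigl(\E[(X-Y)^2]\bigr)^{1/2}.
\]
The first claim follows from $\|u\|_2\le1$, and the second from~\eqref{eq:lip}.
\end{proof}

\subsection{Proof of Theorem 1}\label{app:theorem}

\theoremone*
\begin{proof}
Fix $u$ with $\|u\|_2\le1$. For each integer $k\ge1$, choose a finite set $F_k\subseteq\Theta$ such that every point of $\Theta$ is within $1/k$ of $F_k$. Lemma~\ref{lem:sd}, applied to $D_N$ and to $D$, gives
\begin{equation}\label{eq:net}
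\sup_{\theta\in\Theta}|\sigma_{D_N}(\theta)-\sigma_D(\theta)|
\le\max_{\theta\in F_k}|\sigma_{D_N}(\theta)-\sigma_D(\theta)|+\frac{2C}{k}.
\end{equation}
By the strong law for $u^\top\nabla L(z_i;\theta)$ and its square, almost surely $\sigma_{D_N}(\theta)\to\sigma_D(\theta)$ at every point of the countable set $\bigcup_kF_k$. On this event, letting $N\to\infty$ and then $k\to\infty$ in~\eqref{eq:net} shows that $\sigma_{D_N}\to\sigma_D$ uniformly on $\Theta$. The Lipschitz function $\sigma_D$ is bounded on $\Theta$, so the squares also converge uniformly:
\[
\sup_{\theta\in\Theta}\bigl|u^\top\bigl(\Sigma^{D_N}(\theta)-\Sigma^D(\theta)\bigr)u\bigr|\overset{a.s.}{\to}0 .
\]
The entries of a symmetric matrix $G$ are $G_{jl}=u_+^\top Gu_+-u_-^\top Gu_-$, where $u_\pm=(e_j\pm e_l)/2$. Using these finitely many choices of $u$ and~\eqref{eq:batch}, we obtain $\Delta_N\to0$ almost surely. Since the iterates lie in $\Theta$, the difference of the two sums has norm at most $T\Delta_N$.
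\end{proof}

\subsection{Proof of Proposition 1}\label{app:prop}

\propositionone*
\begin{proof}
Let $w_k(z)$ be the supremum of $\|\nabla L(z;\theta)-\nabla L(z;\theta')\|_2$ over pairs $\theta,\theta'\in\Theta$ at distance at most $1/k$. It is measurable, because a countable dense set of such pairs gives the same supremum. We have $w_k\le2h$, and $w_k\to0$ pointwise by uniform continuity. Hence $\E_D[w_k^2]\to0$ by dominated convergence.

By the first claim of Lemma~\ref{lem:sd}, inequality~\eqref{eq:net} holds with $2C/k$ replaced by
\[
\bigl(\E_{D_N}[w_k^2]\bigr)^{1/2}+\bigl(\E_D[w_k^2]\bigr)^{1/2}.
\]
By the strong law, almost surely this tends to $2(\E_D[w_k^2])^{1/2}$ for every $k$ as $N\to\infty$, and that limit vanishes as $k\to\infty$. Moreover, $\sigma_D^2\le\E_D[h^2]$ on $\Theta$, so $\sigma_D$ is bounded. The rest of the proof in Appendix~\ref{app:theorem} applies unchanged.
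\end{proof}

\end{document}
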